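# Spatial Adaption Improves the Order of Convergence for Weighted Integration of Deformed Separable Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted integration and reconstruction of Gaussian random fields on $[0,1]^d$, $d\ge 2$, that arise from a separable field of Brownian sheet type by an unknown $C^k$ deformation, $k\ge d^2+2$. The weight is smooth and vanishes near the boundary, and one realization is observed without noise at $n$ points. We construct an adaptive design with integration error of order $n^{-1}(\ln n)^{(d-1)/2}$, which is optimal even for a known deformation. For nonadaptive designs, with randomization allowed, the best order attainable for all deformations is $n^{-1}(\ln n)^{d-1}$. For mean square reconstruction a randomized nonadaptive design attains the optimal order $n^{-1/2}(\ln n)^{d-1}$.

## 1. Introduction

One realization of a Gaussian random field $Y$ on $D=[0,1]^d$ is observed at $n$ points, and either an integral of $Y$ (*integration*) or the field itself (*reconstruction*) is to be predicted. A design is *adaptive* if later points may depend on earlier observations. If the mean and the covariance of $Y$ are known, adaption is useless, because the conditional covariance does not depend on the observed values. See Traub, Wasilkowski, and Woźniakowski (1988, Chapter 6).

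Müller-Gronbach and Ritter (1998) asked what adaption achieves if the second order structure is unknown. They considered the nonparametric model

$$Y(t)=m(t)+g(t)\cdot X(f(t)),\qquad t\in D, \tag{1}$$

with unknown smooth functions $m,g,f$ and an unknown covariance kernel of $X$. For $d=1$, and $X$ locally like a Brownian motion, they proved that adaptive designs attain the optimal asymptotic constant and nonadaptive designs do not. The gain is a constant factor, since equidistant points already have the optimal order. For $d>1$ they proposed to study (1) with a separable kernel, by means of adaptive hyperbolic cross designs.

In this paper we determine the optimal orders, among all designs, for the multivariate model (1) with a separable kernel of Brownian sheet type. The deformation $f$ is an arbitrary embedding of class $C^k$, $k\ge d^2+2$. Thus the coordinates in which the covariance separates are curvilinear and unknown. Both problems carry a known smooth weight that vanishes near the boundary of $D$. The following orders are the best that one sequence of methods, possibly randomized, can attain for every field in the model.

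| | structure known | unknown, adaptive | unknown, nonadaptive |
|---|---|---|---|
| integration | $n^{-1}(\ln n)^{(d-1)/2}$ | $n^{-1}(\ln n)^{(d-1)/2}$ | $n^{-1}(\ln n)^{d-1}$ |
| reconstruction | $n^{-1/2}(\ln n)^{d-1}$ | $n^{-1/2}(\ln n)^{d-1}$ | $n^{-1/2}(\ln n)^{d-1}$ |

The first column is classical, see Woźniakowski (1991, 1992) and Ritter, Wasilkowski, and Woźniakowski (1995). To our knowledge the other two are new.

They show, first, that the dimension-free powers of $n$ survive an unknown deformation. Hölder continuity with exponent $1/2$ alone permits no better orders than $n^{-1/2-1/(2d)}$ and $n^{-1/(2d)}$, see Wasilkowski (1993). Second, in every dimension $d\ge2$ adaption improves the order for integration.

The main difficulty is the lower bound for nonadaptive designs. Its logarithmic exponent is twice that in the theorem of Roth (1954) and in its extension to arbitrary cubature weights, see Temlyakov (2003). It holds even if $f$ is revealed once the design is fixed. Hence no point set keeps the advantage of a low discrepancy set over independent random points in all smooth coordinate systems, however its weights are chosen.

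We briefly discuss further related work. Deformation models were introduced in spatial statistics by Sampson and Guttorp (1992). Estimation of a deformation from one realization is studied by Guyon and Perrin (2000) and Anderes and Chatterjee (2009). Hyperbolic cross designs for known separable kernels are analyzed by Müller-Gronbach (1998). Upper bounds for cubature with random nodes are surveyed by Neumayer, Schäfer, and Ullrich (2026). Adaption is known to help substantially if a singularity has to be located, see Wasilkowski and Gao (1992). In our model the smoothness is the same everywhere. See Krieg, Novak, and Ullrich (2024) for adaption in the worst case and randomized settings.

Section 2 contains the assumptions and Section 3 the adaptive method. The results are stated in Section 4 and proved in Sections 5–7.

## 2. Smoothness Assumptions

Fix integers $d\ge2$ and $k\ge d^2+2$. Let $X$ be a zero mean Gaussian field on $D$ with continuous realizations and covariance kernel

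$$R(x,x')=\prod_{i=1}^d R_i(x_i,x_i').$$

Let $H(R_i)$ be the Hilbert space with reproducing kernel $R_i$. We assume the following.

(A) *$R_i(s,t)+|s-t|/2$ is differentiable on $[0,1]^2$ with a Lipschitz continuous gradient.*

(B) *$H(R_i)$ is contained in the Sobolev space $W_2^1([0,1])$ and contains every function from this space that vanishes at $0$ and $1$.*

(C) *$m,g\in C^k(D)$ and $g>0$.*

(D) *$f$ belongs to the set $\mathcal F$ of injective maps in $C^k(D,\mathbb R^d)$ whose derivative is everywhere nonsingular and whose range lies in $]0,1[^d$.*

The Sacks–Ylvisaker conditions, as used by Müller-Gronbach and Ritter (1998), imply (A) directly and (B) by Ritter, Wasilkowski, and Woźniakowski (1995). Examples are the Brownian sheet and, up to a constant factor, the separable exponential kernels. The set $\mathcal F$ is open in $C^k(D,\mathbb R^d)$. We write $J_f=|\det f'|$.

Let $W$ be the $d$-fold tensor product of $W_2^1([0,1])$. Thus $\|h\|_W^2$ is the sum of the squared $L_2$-norms of all derivatives of $h$ of order at most one in each variable. Let $W_0$ consist of the functions in $W$ that vanish on the boundary. We use the same notation on other cubes.

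Multiplication by a $C^d$ function is bounded on $W$. So is composition with a map $(\chi_1(x_1),\dots,\chi_d(x_d))$ whose components are monotone and Lipschitz continuous. The latter is elementary for $d=1$ and follows in general by taking tensor products.

By (B) and the closed graph theorem, $W_0\subset H(R)\subset W$ with continuous embeddings. Hence there is a constant $c$ such that every finite signed measure $\lambda$ on $D$ satisfies

$$\frac1c\sup_{h\in W_0}\frac{|\int h\,d\lambda|}{\|h\|_W}\le\Big(E\Big(\int X\,d\lambda\Big)^2\Big)^{1/2}\le c\sup_{h\in W}\frac{|\int h\,d\lambda|}{\|h\|_W}. \tag{2}$$

Finally, we fix a known weight $\rho\in C^k(D)$, $\rho\neq0$, whose support lies in the interior of $D$.

## 3. The Adaptive Method

A method $\widehat Y_n$ observes $Y$ at no more than $n$ points, each a measurable function of the previous observations, and returns a measurable function of the data. A *randomized* method may also use random numbers that are independent of $Y$. A method is *nonadaptive* if its points do not depend on the observations. The errors for integration and reconstruction are

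$$e(\widehat Y_n,\mathrm{Int})=\Big(E\Big(\int_D\rho Y-\widehat Y_n\Big)^2\Big)^{1/2},\qquad e(\widehat Y_n,L_2)=\big(E\|\rho Y-\widehat Y_n\|_2^2\big)^{1/2}.$$

Our method for integration rests on the following fact. Near a point $t$, the field behaves like a sum of $d$ independent Brownian motions with time parameters $\langle a_i(t),\cdot\rangle$, where

$$a_i(t)=g(t)^2\prod_{j\ne i}R_j(f_j(t),f_j(t))\cdot\nabla f_i(t).$$

The scalar factor is positive by (B). A second difference

$$\xi_l=\delta_l^{-1/2}\big(Y(t+\delta_l(u+v))-Y(t+\delta_lu)-Y(t+\delta_lv)+Y(t)\big) \tag{3}$$

with a small step $\delta_l$ therefore has variance close to

$$V_t(u,v)=2\sum_{i=1}^d\min\big(|\langle a_i(t),u\rangle|,|\langle a_i(t),v\rangle|\big). \tag{4}$$

This variance vanishes if $u$ and $v$ point along two different hidden coordinate axes. Since variances can be estimated with small *relative* error, every round of observations improves a guess of the axes by a power of $n$. A similar zooming effect is used for change points by Lan, Banerjee, and Michailidis (2009).

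Put

$$\varepsilon=n^{-1/(2d+6)},\qquad \nu=\lceil\varepsilon^{-3}\rceil,\qquad\delta_l=2^{-nl},\qquad\eta_r=\varepsilon^{r/3},\qquad r^*=12(d+3),$$

so that $\eta_{r^*}=n^{-2}$. Divide $D$ into $\lceil n^{1/(2d)}\rceil^d$ equal cubes and call their centers *sites*.

A *measurement* $\widehat V_t(u,v)$ at a site $t$ is obtained as follows. Round $u$ and $v$ to $n^{-3}\mathbb Z^d$, observe (3) for the next $\nu$ positive integers $l$ that have not been used before, and take the mean of the $\xi_l^2$.

*Stage 1.* Fix an $\varepsilon$-net of the unit sphere with $O(\varepsilon^{1-d})$ points. At each site measure $\widehat V_t(u,u)$ for all $u$ in the net. In a fixed enumeration of the invertible rational matrices, take the first matrix $\widehat A$ that minimizes

$$\max_u\big|2\|\widehat Au\|_1-\widehat V_t(u,u)\big|$$

up to $\varepsilon$. Let $b_1,\dots,b_d$ be the columns of $\widehat A^{-1}$.

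*Stages $r=2,\dots,r^*-1$.* At each site measure

$$\beta_{ij}=\tfrac14\big(\widehat V_t(b_i,b_j+2\eta_rb_i)-\widehat V_t(b_i,b_j-2\eta_rb_i)\big),\qquad i\ne j,$$

and simultaneously replace each $b_j$ by $b_j-\sum_{i\ne j}\beta_{ij}b_i$.

So far $O(n^{1/2}\varepsilon^{-d-2})=O(\varepsilon n)$ observations have been used.

*Stage $r^*$.* Let $\mathcal F_\Lambda$ consist of all $\phi\in\mathcal F$ with $\|\phi\|_{C^k}\le\Lambda$ and $|\phi(s)-\phi(t)|\ge|s-t|/\Lambda$. These sets exhaust $\mathcal F$. Call $\phi$ *consistent* if at each site $t$ there is a permutation $\pi$ with

$$|\langle\nabla\phi_i(t),b_j\rangle|<1/n\qquad\text{for } j\ne\pi(i).$$

Take the least integer $\Lambda\le n$ for which $\mathcal F_\Lambda$ contains a consistent map. Let $\phi$ be the first consistent element of a fixed dense sequence in $\mathcal F_\Lambda$.

In the coordinates $\phi$ we apply the rule of Frolov (1976). It has the form $Q_nh=w_n\sum_{x\in\Gamma_n}h(x)$, with at most $n/2$ nodes in $D$ and $0<w_n\le c/n$. It satisfies

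$$\Big|\int_Dh-Q_nh\Big|\le c\,n^{-1}(\ln n)^{(d-1)/2}\|h\|_W \tag{5}$$

for all $h\in W$ with support in $]0,1[^d$. Moreover, an axis-parallel box of volume $v$ contains at most $c(nv+1)$ nodes. Here $c$ depends only on $d$. See Ullrich (2014) and Skriganov (1994). The prediction is

$$\widehat Y_n^{\rm ad}=Q_n\big((\rho Y/J_\phi)\circ\phi^{-1}\big).$$

Here and below, compositions with an inverse map are extended by zero.

The method stops and returns $0$ if a measurement is requested with a vector longer than $n$, or if no $\phi$ is found. It also returns $0$ for the finitely many $n$ for which the first stages could leave $D$ or need more than $n/2$ observations.

## 4. Results and Remarks

The methods in Theorems 1 and 2 depend only on $d,k,\rho$, and $n$. The constants in the $O$-terms may depend on $Y$.

**Theorem 1.** *For every field of the form (1) that satisfies (A)–(D), the deterministic adaptive method from Section 3 has error*

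$$e(\widehat Y_n^{\rm ad},\mathrm{Int})=O\big(n^{-1}(\ln n)^{(d-1)/2}\big).$$

**Theorem 2.** *There are randomized nonadaptive methods for reconstruction and integration, based on a regular grid and independent uniformly distributed points, such that every field of the form (1) with (A)–(D) satisfies, respectively,*

$$e(\widehat Y_n,L_2)=O\big(n^{-1/2}(\ln n)^{d-1}\big),\qquad e(\widehat Y_n,\mathrm{Int})=O\big(n^{-1}(\ln n)^{d-1}\big).$$

*Remark 1.* Suppose that $R,m,g,f$ are known. Then neither adaption nor randomization helps, and the errors of all methods are at least of order $n^{-1}(\ln n)^{(d-1)/2}$ for integration and $n^{-1/2}(\ln n)^{d-1}$ for reconstruction.

Ritter, Wasilkowski, and Woźniakowski (1995) prove these bounds for a class that includes the tensor product of Brownian bridges, whose Hilbert space is $W_0$. To transfer them, pass to the coordinates $x=f(t)$, restrict to a cube on which $\rho\circ f^{-1}$ does not vanish, and use (2). Compare Section 7.4.

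**Corollary 1.** *For every field of the form (1) with (A)–(D), the orders for integration in Theorem 1 and for reconstruction in Theorem 2 are optimal among all methods.*

Now let $T_n$ be a nonadaptive design with at most $n$ points, deterministic or random. Let $e(T_n,f)$ be the integration error of the best predictor that is based on $T_n$ and on full knowledge of $R,m,g$, and $f$.

**Theorem 3.** *Fix $R,m,g$ with (A)–(C).*

(a) *For every $f_0\in\mathcal F$ there is a constant $c_0>0$ such that every neighborhood $\mathcal U$ of $f_0$ in $\mathcal F$ satisfies*

$$\liminf_{n\to\infty}\ \frac{n}{(\ln n)^{d-1}}\ \inf_{T_n}\ \sup_{f\in\mathcal U}e(T_n,f)\ge c_0.$$

(b) *For every sequence of nonadaptive designs $T_n$, all $f\in\mathcal F$ outside a set of first Baire category satisfy*

$$\limsup_{n\to\infty}\ \frac{n}{(\ln n)^{d-1}}\ e(T_n,f)>0.$$

Thus the order for integration in Theorem 2 is the best one for nonadaptive methods. Theorems 1 and 3 give the following comparison.

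**Corollary 2.** *Fix $R,m,g$ with (A)–(C), and let $\widehat Y_n$ be any sequence of nonadaptive methods. For all $f\in\mathcal F$ outside a set of first category,*

$$\limsup_{n\to\infty}\ (\ln n)^{-(d-1)/2}\cdot\frac{e(\widehat Y_n,\mathrm{Int})}{e(\widehat Y_n^{\rm ad},\mathrm{Int})}>0.$$

*Remark 2.* The effect needs deformations that mix the coordinates. If $f(t)=(f_1(t_1),\dots,f_d(t_d))$, then the nonadaptive rule $Q_n(\rho Y)$ has the optimal order, by (2) and (5).

*Remark 3.* Our results concern orders, and the best constants remain open. The adaptive method needs exact observations at extremely small distances, and we do not address its computational cost. The proof of Theorem 3 uses nonlinear shears. It does not decide whether the same bound holds for a finite-dimensional family of deformations, such as the rotations.

## 5. Proof of Theorem 1

In Sections 5 and 6, $n$ is sufficiently large. The constants $c$ and those in $O$-terms depend only on $d,k,\rho,R,m,g$, and $f$.

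### 5.1. Preliminary estimates

Let $A(t)$ be the matrix with rows $a_i(t)$. It is Lipschitz continuous in $t$ and has a bounded inverse. We will use the identity

$$2|a|+2|b|-|a+b|-|a-b|=2\min(|a|,|b|). \tag{6}$$

**Lemma 1.** *Let $\xi_l$ and $\xi_{l'}$, $l\ne l'$, be second differences (3) at any two sites, formed with fixed vectors of length at most $2n$. Let $t,u,v$ belong to $\xi_l$. Then each of*

$$|E\xi_l|,\qquad\sup_{s\in D}|\mathrm{Cov}(\xi_l,Y(s))|,\qquad|\mathrm{Cov}(\xi_l,\xi_{l'})|,\qquad|\mathrm{Var}\,\xi_l-V_t(u,v)|$$

*is at most $2^{-n/3}$.*

*Proof.* The mean and the covariance kernel of $Y$ are Lipschitz continuous. Hence the first two quantities are at most $cn\delta_l^{1/2}$. For the third we may assume $l'<l$, and the same estimate gives $cn(\delta_l/\delta_{l'})^{1/2}\le cn2^{-n/2}$.

Put $S(x,x')=\prod_i(R_i(x_i,x_i')+|x_i-x_i'|/2)$. Then

$$R(x,x')=S(x,x')-\frac12\sum_i|x_i-x_i'|\prod_{j\ne i}R_j(x_j,x_j)+O(|x-x'|^2).$$

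By (A) and symmetry, $S(x,x)+S(x',x')-2S(x,x')=O(|x-x'|^2)$. Therefore

$$E(X(x)-X(x'))^2=\sum_i|x_i-x_i'|\prod_{j\ne i}R_j(x_j,x_j)+O(|x-x'|^2).$$

Since $m,g,R$, and $f'$ are Lipschitz continuous, it follows that

$$E(Y(s)-Y(s'))^2=\|A(s)(s-s')\|_1+O(|s-s'|^2).$$

If $\sum_p\lambda_p=0$, then

$$E\Big(\sum_p\lambda_pY(s_p)\Big)^2=-\frac12\sum_{p,q}\lambda_p\lambda_q\,E(Y(s_p)-Y(s_q))^2.$$

Together with (6) this gives $E\xi_l^2=V_t(u,v)+O(n^2\delta_l)$. □

### 5.2. Properties of the adaptive design

Let $\Omega_n$ be the event that every measurement actually carried out satisfies, with its rounded vectors,

$$|\widehat V_t(u,v)-V_t(u,v)|\le\varepsilon V_t(u,v)+n^{-3}. \tag{7}$$

Fix a site, a block of $\nu$ indices, and rounded vectors $u,v$. By Lemma 1 the vector of the $\xi_l$ can be represented as $V_t(u,v)^{1/2}\zeta+\zeta'$, where $\zeta$ is standard normal and $|\zeta'|\le2^{-n/7}(1+|\zeta|)$. Thus (7) holds if $\big||\zeta|^2/\nu-1\big|\le\varepsilon$. This fails with probability at most $2\exp(-\nu\varepsilon^2/8)$. There are at most $n^c$ choices of site, block, and vectors. Hence

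$$1-P(\Omega_n)\le n^c\exp(-1/(8\varepsilon)). \tag{8}$$

**Lemma 2.** *On $\Omega_n$ all requested vectors have length at most $c$, and all measurements satisfy $n^{-2}\le V_t(u,v)\le c$. At each site, after renumbering the $a_i$ and changing their signs, the final vectors satisfy*

$$|\langle a_i,b_j\rangle|\le n^{-2}\quad(i\ne j),\qquad|\langle a_i,b_i\rangle-1|\le c\varepsilon.$$

*Proof.* Fix a site and put $\alpha_{ij}=\langle a_i,b_j\rangle$ for the current vectors $b_j$. Since $V_t(u,u)=2\|Au\|_1$, Stage 1 gives $\big|\|\widehat Au\|_1-\|Au\|_1\big|\le c\varepsilon$ on the net. Hence $\widehat A$ is bounded, and the estimate extends to the whole sphere.

The matrix $(\alpha_{ij})=A\widehat A^{-1}$ therefore preserves $\ell_1$-norms up to a factor $1+O(\varepsilon)$. Apply it to the unit vectors and to their sums and differences. By (6),

$$\sum_l|\alpha_{li}|=1+O(\varepsilon),\qquad\sum_l\min(|\alpha_{li}|,|\alpha_{lj}|)=O(\varepsilon)\quad(i\ne j).$$

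Each column has an entry of modulus at least $1/(2d)$, and all other entries in the same row are $O(\varepsilon)$. So the matrix is a signed permutation matrix up to $O(\varepsilon)$. We may assume that it is close to the identity.

We claim that before Stage $r$ we have $|\alpha_{ij}|\le\eta_r$ for $i\ne j$ and $\alpha_{ii}=1+O(\varepsilon)$. This has been shown for $r=2$. Assume it for some $r<r^*$ and put $\eta=\eta_r$. Then

$$V_t(b_i,b_j\pm2\eta b_i)=2(2\eta\alpha_{ii}\pm\alpha_{ij})+2\sum_{l\ne i}\min(|\alpha_{li}|,|\alpha_{lj}\pm2\eta\alpha_{li}|).$$

Both values lie between $3\eta/2$ and $c\eta$, and their difference is $4\alpha_{ij}+O(\eta^2)$. Rounding changes them by $O(n^{-3})$, and $n^{-3}\le\varepsilon\eta$. By (7),

$$\beta_{ij}=\alpha_{ij}+O(\eta^2+\varepsilon\eta).$$

The new off-diagonal entries are

$$\alpha_{ij}-\beta_{ij}\alpha_{ii}-\sum_{l\ne i,j}\beta_{lj}\alpha_{il}=O(\varepsilon^{2/3}\eta),$$

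which is at most $\eta_{r+1}$ in modulus. The diagonal entries change by $O(\eta^2)=O(\varepsilon)$. As the number of stages is bounded, the lemma follows. □

**Lemma 3.** *On $\Omega_n$ the method finds a map $\phi\in\mathcal F_\Lambda$ with $\Lambda\le c$. After a permutation of its components, $\psi=f\circ\phi^{-1}$ satisfies*

$$1/c\le|\partial_i\psi_i|\le c,\qquad|\partial_j\psi_i|\le c/n\quad(i\ne j). \tag{9}$$

*Proof.* By Lemma 2 the map $f$ is consistent, and consistency is an open condition. Hence $\phi$ is found and $\Lambda\le c$.

Fix a site $t$ and let $B$ have columns $b_j$. The matrices $f'(t)B$ and $\phi'(t)B$ are bounded together with their inverses. Each is within $O(1/n)$ of a matrix with exactly one nonzero entry in every row and column. The same holds for $\Psi(t)=f'(t)\phi'(t)^{-1}$.

The function $\Psi$ is bounded in $C^{k-1}(D)$. So its large entries have the same positions at adjacent sites, and thus at all sites. We may assume that they lie on the diagonal, which gives the first estimate.

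Near any point of $D$, interpolate an off-diagonal entry on a subgrid of $(k-1)^d$ neighboring sites by a polynomial of degree $k-2$ in each variable. This interpolation is uniformly bounded and reproduces the Taylor polynomial of degree $k-2$. Hence the entry is $O(n^{-1}+n^{-(k-1)/(2d)})$ everywhere, and $k-1\ge2d$. □

### 5.3. Frolov's rule in perturbed coordinates

Put

$$\mathrm{err}_\phi(y)=\int_D\rho y-Q_n\big((\rho y/J_\phi)\circ\phi^{-1}\big).$$

**Lemma 4.** *For every fixed $\phi$ with the properties from Lemma 3,*

$$|\mathrm{err}_\phi(m)|+\big(E\,\mathrm{err}_\phi(Y-m)^2\big)^{1/2}\le c\,n^{-1}(\ln n)^{(d-1)/2}.$$

*Proof.* The estimate for $m$ follows from (5).

The function $\omega=(\rho g/J_\phi)\circ\phi^{-1}$ is bounded in $C^d$. Its support has distance at least $1/c$ from the complement of $\phi(D)$. Using a partition of unity with a bounded number of terms, we may assume that $\omega$ is supported inside an axis-parallel cube $K\subset\phi(D)$ of fixed size. By (2) it suffices to bound the error of $Q_n$ for $\omega\cdot(h\circ\psi)$, where $h$ is smooth and $\|h\|_W\le1$. The permutation in Lemma 3 does not affect this norm.

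Let $\chi_i(x_i)$ be the restriction of $\psi_i$ to the line in direction $i$ through the center of $K$, and put $\chi(x)=(\chi_1(x_1),\dots,\chi_d(x_d))$. By (9), each $\chi_i$ is bi-Lipschitz and $|\psi-\chi|\le c/n$ on $K$. The function $\omega\cdot(h\circ\chi)$ has bounded norm in $W$, so (5) applies to it.

For the remainder put $h_i^*(z)=\sup\{|\partial_ih(x)|:x_i=z\}$. Sobolev embedding in the other variables gives $\|h_i^*\|_2\le c$. Changing one coordinate at a time, we get

$$|h(\psi(x))-h(\chi(x))|\le\sum_i\int_0^1h_i^*(z)\,1\{|z-\chi_i(x_i)|\le c/n\}\,dz.$$

For fixed $i$ and $z$, the points $x\in K$ at which the indicator is one form a box of volume at most $c/n$. This box contains at most $c$ nodes. So the remainder contributes at most $c/n$ to the integral and to $Q_n$. □

### 5.4. The conditional mean

It remains to deal with the dependence of $\phi$ on $Y$. Following Müller-Gronbach and Ritter (1998), we split off the conditional mean.

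*Proof of Theorem 1.* Fix one of the finitely many lists of second differences that the method can use on $\Omega_n$. Let $\xi$ be the Gaussian vector of their values and $\Sigma$ its covariance matrix. Let $\Omega'$ be the event that this list is used and that $\Omega_n$ occurs. This event is determined by $\xi$, and on it $\phi$ is a function of $\xi$.

Write $Y=m+U+Y^\circ$ with

$$U(s)=\mathrm{Cov}(Y(s),\xi)\,\Sigma^{-1}(\xi-E\xi).$$

By Lemmas 1 and 2 we have $\|\Sigma^{-1}\|\le2n^2$, and $|\xi|^2\le cn$ on $\Omega'$. Hence, on $\Omega'$,

$$|\mathrm{err}_\phi(U)|\le c\|U\|_\infty\le cn^32^{-n/3}.$$

The centered field $Y^\circ$ is independent of $\xi$, and its covariance is dominated by that of $Y$. Lemma 4 therefore gives

$$E\big(\mathrm{err}_\phi(Y)^2\,1_{\Omega'}\big)\le c\,P(\Omega')\,n^{-2}(\ln n)^{d-1}.$$

Sum over the lists. Outside $\Omega_n$ the error is at most $cn^d\|Y\|_\infty$, because $J_\phi\ge n^{-d}$. By (8) and the Cauchy–Schwarz inequality its contribution is negligible. □

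## 6. Proof of Theorem 2

Let $N=2^{l^*}$ be the largest power of two with $5N\le n$. The design consists of a regular grid with $\lfloor N^{1/d}\rfloor^d$ points and of independent uniform points. The latter form batches of sizes $2^l$, $0\le l\le l^*$, and two further batches of size $N$.

### 6.1. Reconstruction in given coordinates

For $\phi\in\mathcal F$ put $Z_\phi=(\rho Y)\circ\phi^{-1}$. Let $e_1,e_2,\dots$ be the orthonormal tensor product cosine basis of $L_2(D)$, ordered by increasing norm in $W$. Let $P_j$ be the projection onto its first $j$ elements. We have $e_j^2\le2^d$ and

$$|\langle h,e_j\rangle|\le\|h\|_W/\|e_j\|_W\le c\,\|h\|_W\,(\ln(j+1))^{d-1}/j.$$

Since $Z_f=\tilde m+\tilde gX$ with $\tilde m,\tilde g\in C^k(D)$, (2) yields

$$E\|Z_f-P_jZ_f\|_2^2\le c\,(\ln(j+2))^{2(d-1)}/(j+1). \tag{10}$$

We use the multilevel scheme of Wasilkowski and Woźniakowski (2007) in the form of Krieg (2019). Put $\widehat Z_{-1}=0$ and $N_l=\lfloor2^{l-d-2}/\|J_\phi\|_\infty\rfloor$. For $j\le N_l$ estimate

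$$\langle Z_\phi-\widehat Z_{l-1},e_j\rangle=\int_D(\rho Y-\widehat Z_{l-1}\circ\phi)\,(e_j\circ\phi)\,J_\phi-\int_{D\setminus\phi(D)}\widehat Z_{l-1}e_j$$

by replacing the first integral with the mean over batch $l$. Call the estimate $\widehat c_j$, and put $\widehat Z_l=\widehat Z_{l-1}+\sum_{j\le N_l}\widehat c_je_j$.

Given $Y$ and the earlier batches, $\widehat c_j$ is unbiased with variance at most $2^{d-l}\|J_\phi\|_\infty\|Z_\phi-\widehat Z_{l-1}\|_2^2$. Therefore

$$E\|Z_\phi-\widehat Z_l\|_2^2\le E\|Z_\phi-P_{N_l}Z_\phi\|_2^2+\tfrac14E\|Z_\phi-\widehat Z_{l-1}\|_2^2. \tag{11}$$

Suppose that $\|\phi-f\|_{C^1}\le1/n$. Then $\phi(D)$ contains $f(\operatorname{supp}\rho)$, so $Z_\phi$ and $Z_f$ both vanish outside $\phi(D)$. Furthermore $Z_\phi(\phi(t))=Z_f(f(t))$, and $Z_f$ is Hölder continuous in quadratic mean with exponent $1/2$. Thus $E\|Z_\phi-Z_f\|_2^2\le c/n$.

By (10), the first term on the right of (11) is then at most $c\,2^{-l}(\ln n)^{2(d-1)}$. Iteration shows that $\widehat Y_\phi=\widehat Z_{l^*}\circ\phi$ satisfies

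$$E\|\rho Y-\widehat Y_\phi\|_2^2\le c\,(\ln n)^{2(d-1)}/n. \tag{12}$$

### 6.2. Selection of the coordinates

By Kolmogorov and Tikhomirov (1959), the set $\{\phi\in\mathcal F:\|\phi\|_{C^k}\le\ln n\}$ contains a $1/n$-net $\mathcal N$ for the $C^1$-norm with

$$\ln|\mathcal N|\le c\,(n\ln n)^{d/(k-1)}.$$

Some $\phi_0\in\mathcal N$ satisfies (12). We select from $\mathcal N$ by the usual hold-out argument.

Let $\widetilde Y$ be the piecewise constant interpolant of $\rho Y$ on the grid, and put $\Delta=n^{-1/(2d)}\ln n$. Let $[h]$ denote the pointwise truncation of $h$ to $[\widetilde Y-\Delta,\widetilde Y+\Delta]$. At every point $\rho Y-\widetilde Y$ is Gaussian with second moment at most $cn^{-1/d}$. Hence $E\|\rho Y-[\rho Y]\|_2^2\le c/n$.

Put

$$L_\phi=\|[\rho Y]-[\widehat Y_\phi]\|_2^2\le\|\rho Y-\widehat Y_\phi\|_2^2.$$

Let $\widehat L_\phi$ be the corresponding mean over the first unused batch, and let $\widehat\phi$ minimize it over $\mathcal N$. The summands lie in $[0,4\Delta^2]$, and $e^{-z}\le1-z/2$ on $[0,1]$. Therefore

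$$E\exp\Big(\frac N{4\Delta^2}\big(L_\phi/2-\widehat L_\phi\big)\Big)\le1.$$

Jensen's inequality gives $E\max_\phi(L_\phi/2-\widehat L_\phi)\le4\Delta^2\ln|\mathcal N|/N$, and so

$$EL_{\widehat\phi}\le2EL_{\phi_0}+8\Delta^2\ln|\mathcal N|/N.$$

The last term is $O(1/n)$ because $k-1>d^2$. Thus $\widehat Y=[\widehat Y_{\widehat\phi}]$ has the asserted reconstruction error.

For integration, add to $\int_D\widehat Y$ the mean of $\rho Y-\widehat Y$ over the last batch. The squared error is at most $E\|\rho Y-\widehat Y\|_2^2/N$. □

## 7. Proof of Theorem 3

Put $\ell=d-1$, and write points as $(x,y)$ with $x\in\mathbb R$ and $y\in\mathbb R^\ell$. By (2) we need a function that vanishes on the deformed design, has an integral of order one, and has norm $O(n/(\ln n)^\ell)$ in $W$.

Roth's method uses empty boxes of volume about $1/n$ and of about $(\ln n)^\ell$ different shapes. We use larger boxes, which are not empty, and cancel the value at each design point by an average over many shapes. This disturbs the other points. After a small random shear the disturbances are centered and independent, and we remove them by iterating over a hierarchy of scales.

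Let $\mathbb T=\mathbb R/\mathbb Z$, let $M$ be a large integer, and put $L=\ln M$. In Sections 7.1 and 7.2 the constants depend only on $\ell$. Define

$$\kappa(x)=1/\max(|x|,M^{-3}),\qquad x\in\mathbb T,$$

where $|x|$ is the distance to zero. Then $\int\kappa\le cL$.

### 7.1. Preliminary estimates

**Lemma 5.** *Let $x_1,\dots,x_\mu\in\mathbb T$, $r\in W_2^1(\mathbb T)$, and $N\ge\underline N\ge2\mu$. Put*

$$u=\sum_pr(x_p)^2+\underline N^{-1}\int r'^2.$$

*There is a function $\tilde r$ with $\int\tilde r=0$ and $\tilde r(x_p)=r(x_p)$ for all $p$, such that*

$$N\int\tilde r^2+N^{-1}\int\tilde r'^2\le cu,\qquad\int\tilde r(x)^2\max_p\kappa(x-x_p)\,dx\le cLu. \tag{13}$$

*Its construction commutes with rotations of $\mathbb T$.*

*Proof.* Let $\chi(x)=\max(0,1-N\min_p|x-x_p|)$, so that $\int\chi\le\mu/N\le1/2$. Put

$$\tilde r=r\chi-\gamma(1-\chi),\qquad\gamma=\int r\chi\Big/\int(1-\chi).$$

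Discard repeated points. Let $I_p$ be the arc of points nearest to $x_p$, and put $u_p=r(x_p)^2+\underline N^{-1}\int_{I_p}r'^2$. Then $\sum u_p\le u$, and $r^2\le2u_p$ on $I_p\cap\{\chi>0\}$. Hence

$$\int_{\{\chi>0\}}r^2\le4u/N,\qquad\gamma^2\le16\mu u/N^2.$$

We have $\tilde r'=r'\chi+(r+\gamma)\chi'$ and $|\chi'|\le N$, and the set $\{\chi>0\}$ has measure at most $2\mu/N$. This gives the first estimate.

On $I_p$ we have $\tilde r^2\le4u_p+2\gamma^2$, and the maximum in (13) equals $\kappa(x-x_p)$. Since $\mu\gamma^2\le4u$, the second estimate follows. □

For a dyadic interval $B$, let $\theta_B$ be the continuous function that is one on the middle half of $B$, zero outside $B$, and linear on the two outer quarters. For a dyadic box $B\subset[0,1]^\ell$ take the tensor product. We write $|B|$ for the volume. Dyadic intervals are half-open, except that those ending at $1$ are closed.

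**Lemma 6.** *All finite sums over dyadic boxes satisfy* $\|\sum_Bc_B\theta_B\|_W^2\le c\sum_Bc_B^2/|B|$.

*Proof.* For $\ell=1$, $\theta_B'$ is $2/|B|$ times the sum of the $\pm1$-valued Haar functions of $B$, of its left half, and of its right half. Each of these three families is orthogonal, and $\sum c_B\theta_B$ vanishes at zero. This proves the case $\ell=1$. Tensor products give the general case. □

### 7.2. Independently rotated points

**Proposition 1.** *Consider at most $M$ points $(x_p,y_p)\in\mathbb T\times[0,1]^\ell$, where the $y_p$ are fixed and the $x_p$ are random. Suppose that the vectors $(x_p)_{p:\,y_p=y}$ are independent for different $y$, and that the law of each is invariant under a common rotation of its components.*

*If $M$ is large, there are a deterministic function $F_0:[0,1]^\ell\to[0,1]$ with $\int F_0\ge2^{-\ell-1}$ and a random function $F\in W$, periodic in $x$, such that with probability at least $1/2$*

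$$F(x_p,y_p)=0\ \text{ for all }p,\qquad\int_{\mathbb T}F(x,y)\,dx=F_0(y),\qquad\|F\|_W\le cM/L^\ell.$$

*Proof.* For $B\subset[0,1]^\ell$ write $p\in B$ if $y_p\in B$, and let $\mu(B)$ be the number of such $p$.

*Step 1: scales.* Let $I$ be the largest integer with $2^{2\ell\cdot16^I}\le M$, and put $j_i=4^{2I-i}$ for $0\le i\le I$. Then $j_0$ is of order $L$, and $j_I=\sqrt{j_0}$.

Let $\mathcal C_i$ be the partition of $[0,1]^\ell$ into dyadic cubes of side $2^{-j_i}$. For $i\ge1$ let $\mathcal B_i$ consist of the dyadic boxes whose sides have lengths $2^{-j}$ with $j_i<j\le2j_i$, not necessarily equal. Each $C'\in\mathcal C_{i-1}$ lies in exactly $j_i^\ell$ boxes from $\mathcal B_i$. All of them lie in the cube from $\mathcal C_i$ that contains $C'$.

Say that $B\in\mathcal B_i$ *serves* $C'\in\mathcal C_{i-1}$ if $\theta_B=1$ on $C'$. Let $s(C')$ be the number of such boxes.

With a constant $a\ge1$ to be chosen in Step 4, put

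$$\lambda_i=2^{i+2},\qquad N_i=M2^{-3\ell j_i/4},\qquad N_B=a\lambda_iM|B|/j_i^\ell\quad(B\in\mathcal B_i).$$

We have $2^{-2\ell j_i}\le|B|\le2^{-\ell j_i}$, and $a\lambda_i\le j_i$ for large $M$. Therefore

$$N_{i-1}\le N_B\le N_i,\qquad B\in\mathcal B_i. \tag{14}$$

*Step 2: removal of crowded regions.* Call $C\in\mathcal C_i$ *good* if

$$\mu(C)\le N_i/L^2 \tag{15}$$

and, in the case $i<I$, if also

$$s(C)\ge(j_{i+1}/4)^\ell,\qquad\sum_{B\in\mathcal B_{i+1},\,B\supset C}\frac{\mu(B)}{|B|}\le\lambda_{i+1}Mj_{i+1}^\ell. \tag{16}$$

The cubes in $\mathcal C_i$ that violate (15) have total volume at most $L^22^{-\ell j_i/4}$.

A point lies in the middle half of its dyadic interval of length $2^{-j}$ if its binary digits number $j+1$ and $j+2$ differ. So for a uniformly chosen cube, $s(C)$ is a product of $\ell$ binomial variables with parameters $j_{i+1}$ and $1/2$. By Chebyshev's inequality the first condition in (16) fails on a volume of at most $4\ell/j_{i+1}$.

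The sum in (16) has mean at most $Mj_{i+1}^\ell$ over $C$. So the second condition fails on a volume of at most $1/\lambda_{i+1}$. Summed over all levels, the three exceptional volumes are at most $1/4+o(1)$.

Call $C\in\mathcal C_i$ *active* if it is good and if the cubes from $\mathcal C_{i+1},\dots,\mathcal C_I$ that contain it are good. Let $F_0$ be the sum of $\theta_C$ over the active cubes $C\in\mathcal C_0$. Then

$$\int F_0\ge2^{-\ell-1},\qquad\|F_0\|_W^2\le c\,2^{2\ell j_0}\le cM.$$

*Step 3: the iteration.* Call a cube *separated* if any two of its points with $y_p\ne y_q$ satisfy $|x_p-x_q|\ge M^{-3}$. For such a pair $x_p-x_q$ is uniformly distributed. Hence the event $\Omega$ that $[0,1]^\ell$ is separated has probability at least $1-1/M$.

At level $i$ we define a value $z_p$ for each point and a residual $r_C:\mathbb T\to\mathbb R$ for each $C\in\mathcal C_i$. If $C$ is active, separated, and contains a point, then $r_C$ is the periodic piecewise linear interpolant of the data $(x_p,z_p)$, $p\in C$. Otherwise $r_C=0$. Put

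$$u(C)=\sum_{p\in C}r_C(x_p)^2+N_i^{-1}\int r_C'^2,\qquad U_i=\sum_{C\in\mathcal C_i}Eu(C).$$

At level $0$ take $z_p=F_0(y_p)$. Only neighbors $x_p,x_q$ with $y_p\ne y_q$ contribute to $\int r_C'^2$, each pair at most $\kappa(x_p-x_q)$. For active $C$, (15) gives

$$Eu(C)\le\mu(C)+cL\mu(C)^2/N_0\le c\mu(C).$$

Thus $U_0\le cM$.

Let $i\ge1$, and let $C'\in\mathcal C_{i-1}$ be active with $\mu(C')>0$. For each box $B$ that serves $C'$, apply Lemma 5 to $r_{C'}$ and the points of $C'$, with $\underline N=N_{i-1}$ and $N=N_B$. This is possible by (14) and (15). Call the result $\tilde r_{C',B}$, and put

$$G_{C'}(x,y)=\frac1{s(C')}\sum_{B\text{ serves }C'}\tilde r_{C',B}(x)\,\theta_B(y).$$

For the other cubes put $G_{C'}=0$. Define

$$F_i=F_{i-1}-\sum_{C'\in\mathcal C_{i-1}}G_{C'}.$$

Note that $G_{C'}(x_p,y_p)=r_{C'}(x_p)$ for $p\in C'$. Moreover, $G_{C'}$ vanishes for $y$ outside the cube $C\in\mathcal C_i$ that contains $C'$. For $p\in C'$ let

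$$\zeta_p(x)=-\sum_{C''\subset C,\ C''\ne C'}G_{C''}(x,y_p),\qquad z_p=\zeta_p(x_p),$$

where $C''$ runs through $\mathcal C_{i-1}$. By induction, on $\Omega$,

$$F_i(x_p,y_p)=r_C(x_p),\qquad p\in C\in\mathcal C_i. \tag{17}$$

Also by induction, $r_C$ depends only on the points of $C$ and rotates with them. Hence the processes $G_{C''}(\cdot,y)$ are independent for different $C''$, and they are stationary on $\mathbb T$. Their integrals vanish, so they are centered. The same holds for the functions $\tilde r_{C'',B}$.

*Step 4: decay of the residuals.* We claim that

$$U_i\le c\,(1/a+1/L)\,U_{i-1}, \tag{18}$$

with $c$ independent of $a$ and $i$.

Fix an active $C\in\mathcal C_i$, and consider a gap of length $\Delta$ between neighbors $x_p$ and $x_q$. If $y_p=y_q$ and $\Delta\le1/N_i$, its contribution to $\int r_C'^2$ is at most the integral of $\zeta_p'^2$ over the gap. Otherwise we use the bound $2(z_p^2+z_q^2)/\Delta$. With

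$$\kappa_p=\max\{\kappa(x_p-x_q):q\in C,\ y_q\ne y_p\},$$

where an empty maximum is zero, this gives

$$u(C)\le\sum_{p\in C}\Big(5z_p^2+\frac1{N_i}\int_{x_p}^{x_p+1/N_i}\zeta_p'^2+\frac4{N_i}z_p^2\kappa_p\Big). \tag{19}$$

Put

$$v_p=\sum_{C''\subset C}E\int\Big(G_{C''}(x,y_p)^2+N_i^{-2}\big(\partial_xG_{C''}(x,y_p)\big)^2\Big)dx.$$

The summands of $\zeta_p$ are centered, stationary, and independent of each other and of $x_p$. So the first two terms in (19) together have expectation at most $5v_p$.

By Minkowski's inequality, (13), (14), and (16), the integral in $v_p$ is at most

$$c\,j_i^{-2\ell}\,u(C'')\Big(\sum_BN_B^{-1/2}\Big)^2.$$

Here $B$ runs through the boxes from $\mathcal B_i$ that contain both $C''$ and $y_p$. These boxes form a product of $\ell$ chains of dyadic intervals, and $N_B$ is proportional to $|B|$. The sum is therefore at most $c$ times its largest term, and its square is at most $c\sum_BN_B^{-1}$. Summation over $p$ and (16) yield

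$$\sum_{p\in C}v_p\le c\,j_i^{-2\ell}\sum_{C''\subset C}Eu(C'')\sum_{B\in\mathcal B_i,\,B\supset C''}\frac{\mu(B)}{N_B}\le\frac ca\sum_{C''\subset C}Eu(C''). \tag{20}$$

For the last term in (19), let $p\in C'$ and put $\kappa_{C''}(x)=\max_{q\in C''}\kappa(x-x_q)$. Then

$$\kappa_p\le\sum_{q\in C',\,y_q\ne y_p}\kappa(x_p-x_q)+\sum_{C''\subset C,\ C''\ne C'}\kappa_{C''}(x_p).$$

Given the points of $C'$, the mean of $z_p^2$ is at most $v_p$. So the first sum contributes at most $cL\mu(C')v_p$ to $E(z_p^2\kappa_p)$.

Given the points of $C'$ and $C''$, the mean of $z_p^2$ is at most $v_p+G_{C''}(x_p,y_p)^2$. The point $x_p$ is uniform and independent of the points of $C''$. Also, $G_{C''}^2$ is at most the average of the $\tilde r_{C'',B}^2$. The second estimate in (13) thus gives

$$E\big(z_p^2\kappa_{C''}(x_p)\big)\le cL\big(\mu(C'')v_p+Eu(C'')\big).$$

Consequently,

$$\frac1{N_i}\sum_{p\in C}E(z_p^2\kappa_p)\le\frac{cL\mu(C)}{N_i}\Big(\sum_{p\in C}v_p+\sum_{C''\subset C}Eu(C'')\Big).$$

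By (15) the first factor is at most $c/L$. Together with (20) this proves (18).

Choose $a$, and then $M$, so large that the factor in (18) is at most $16^{-(2\ell+1)}$. Then

$$U_i\le cM\,16^{-(2\ell+1)i},\qquad U_I\le cM/L^{2\ell+1}. \tag{21}$$

*Step 5: norms of the corrections.* Apply Lemma 6 for fixed $x$ to $F_i-F_{i-1}$ and to its $x$-derivative. By independence and centering, different cubes $C'$ produce no cross terms in expectation. With (13) and (16) we obtain, summing over active $C'$,

$$E\|F_i-F_{i-1}\|_W^2\le c\sum_{C'}\frac{Eu(C')}{s(C')^2}\sum_{B\text{ serves }C'}\frac{N_B}{|B|}\le\frac{c\lambda_iMU_{i-1}}{j_i^{2\ell}}.$$

By (21) this is at most $c\,4^{-i}M^2/L^{2\ell}$. Hence $E\|F_I\|_W^2\le cM^2/L^{2\ell}$.

*Step 6: exact zeros.* On $\Omega$ let $r$ be the periodic piecewise linear interpolant of all values $F_I(x_p,y_p)$ at the points $x_p$. Off $\Omega$ let $r=0$. By (17),

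$$\int r'^2\le\sum_{C\in\mathcal C_I}\Big(\int r_C'^2+4\sum_{p\in C}r_C(x_p)^2\sum_{q\notin C}\kappa(x_p-x_q)\Big).$$

The points outside $C$ are uniform and independent of the points of $C$. Since $N_I\le M$, it follows that $E\int r'^2\le cLMU_I$.

Apply Lemma 5 to $r$ and all points, with $\underline N=N=2M$. By (21),

$$E\int(\tilde r^2+\tilde r'^2)\le cLMU_I\le cM^2/L^{2\ell}.$$

Put $F(x,y)=F_I(x,y)-\tilde r(x)$. On $\Omega$ this function vanishes at all points. Every correction has integral zero in $x$, so $\int F\,dx=F_0$. Markov's inequality completes the proof. □

### 7.3. Random shears

For a finite set $P\subset\mathbb R^d$ put

$$\mathcal E(P)=\sup\Big\{\int_DG:\ G\in W_0,\ \|G\|_W\le1,\ G=0\text{ on }P\cap D\Big\}.$$

Constants may now depend on $d$ and $k$.

**Proposition 2.** *For large $n$ there is a random smooth function $\varphi$ on $\mathbb R^\ell$ with $\|\varphi\|_{C^k}\le cn^{-1/4}$ such that the shear $\Phi(x,y)=(x+\varphi(y),y)$ satisfies*

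$$E\,\mathcal E(\Phi(P))\ge\frac{(\ln n)^\ell}{cn}$$

*for every set $P$ with at most $n$ points.*

*Proof.* Put $M=\lfloor n^{1/(8k)}\rfloor$ and $w=1/\lceil6n/M\rceil$. Tile $\mathbb R^\ell$ by cubes $Q$ of side $M^{-2}$, and shift the tiling uniformly at random. The *core* of $Q$ consists of its points at distance at least $M^{-4}$ from $\partial Q$.

Choose smooth functions $0\le\beta_Q\le1$ that are supported in $Q$, equal to one on the core, and satisfy $\|\beta_Q\|_{C^k}\le cM^{4k}$. Let $\tau$ and all $\tau_Q$ be independent and uniform on $[0,1[$. Put

$$\varphi=w\sum_Q\{\tau_Q+\tau\}\,\beta_Q,$$

where braces denote the fractional part. Then $0\le\varphi\le w$ and $\|\varphi\|_{C^k}\le cM^{4k+1}/n\le cn^{-1/4}$.

Divide $D$ into the $1/w$ strips $jw\le x\le(j+1)w$. Only points from

$$P_j=P\cap\big([(j-1)w,(j+1)w]\times[0,1]^\ell\big)$$

can be moved into strip $j$. Each point belongs to at most three sets $P_j$. Hence $|P_j|\le M$ for at least half of the strips.

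Fix such a strip. With probability at least $1-2\ell/M\ge1/2$, the $y$-coordinates of all points of $P_j$ lie in cores. Condition on a tiling with this property.

Let $S_i\subset[0,1]$ be the part of $[0,1]$ covered by the $i$-th projections of the occupied cubes $Q$. Its measure is at most $1/M$. Define

$$\pi_i(s)=\frac{|[0,s]\setminus S_i|}{1-|S_i|},\qquad\pi(y)=(\pi_1(y_1),\dots,\pi_\ell(y_\ell)).$$

Each $\pi_i$ is nondecreasing, maps onto $[0,1]$, and has Lipschitz constant at most two. The map $\pi$ is constant on each occupied cube. Hence Proposition 1 applies to the points

$$(x/w+\tau_Q \bmod 1,\ \pi(y)),\qquad(x,y)\in P_j,\ y\in Q.$$

If its conclusion holds, define on strip $j$

$$G(x,y)=\vartheta(x/w-j)\,\vartheta(y_1)\cdots\vartheta(y_\ell)\,F(x/w-\tau,\pi(y)),\qquad\vartheta(s)=s(1-s).$$

In all other cases put $G=0$ on the strip.

The resulting function $G$ belongs to $W_0$ and vanishes on $\Phi(P)\cap D$. Each strip contributes at most $cw^{-1}M^2/L^{2\ell}$ to $\|G\|_W^2$. Therefore

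$$\|G\|_W\le cn/(\ln n)^\ell.$$

The event that $G$ is constructed on strip $j$ has probability at least $1/4$. Neither this event nor $F$ depends on $\tau$. Averaging over $\tau$, the integral of $G$ over the strip becomes

$$\frac w6\int\vartheta(y_1)\cdots\vartheta(y_\ell)\,F_0(\pi(y))\,dy.$$

This is at least $w/c$, because $0\le F_0\circ\pi\le1$ and $\int F_0\circ\pi\ge2^{-\ell}\int F_0\ge2^{-2\ell-1}$. Summing over the strips gives $E\int G\ge1/c$, and the assertion follows. □

### 7.4. Lower bounds for integration

*Proof of Theorem 3.* Fix $f_*\in\mathcal F$. For $f\in\mathcal F$ put $\omega_f=(\rho g/J_f)\circ f^{-1}$, so that

$$\int_D\rho Y=\int_D\rho m+\int_D\omega_fX.$$

Since $\rho\ne0$, there are an axis-parallel cube $K\subset\,]0,1[^d$ and an open neighborhood $\mathcal U_*$ of $f_*$ such that $1/\omega_f$ is bounded in $C^d(K)$, uniformly in $f\in\mathcal U_*$. Define $\mathcal E_K$ like $\mathcal E$, with $K$ in place of $D$.

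For a fixed design $T$ the best predictor is affine. Let $G\in W_0(K)$ vanish on $f(T)\cap K$, and apply the first inequality in (2) to $h=G/\omega_f$, extended by zero. We obtain

$$e(T,f)\ge c_1\,\mathcal E_K(f(T)),\qquad f\in\mathcal U_*,$$

with a constant $c_1>0$.

Transfer Proposition 2 to $K$ by a translation and dilation. For any $f_0\in\mathcal U_*$, the random maps $\Phi\circ f_0$ tend to $f_0$ in $C^k$ as $n\to\infty$, uniformly over their realizations. The law of $\Phi$ does not depend on the design. Average over $\Phi$ and, if it is random, over $T_n$. This gives, for every neighborhood $\mathcal U$ of $f_0$ and all large $n$,

$$\inf_{T_n}\sup_{f\in\mathcal U}e(T_n,f)\ge c_0\,(\ln n)^{d-1}/n.$$

The constant $c_0>0$ is the same for all $f_0\in\mathcal U_*$. This proves (a).

For a fixed set $T$, the covariance matrix of $X$ on $f(T)$ is nonsingular by (B). So $e(T,f)$ is continuous in $f$. For random designs it is lower semicontinuous by Fatou's lemma. Given a sequence $T_n$, the sets

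$$\bigcup_{n\ge n_0}\Big\{f\in\mathcal U_*:\ e(T_n,f)>\tfrac12c_0\,(\ln n)^{d-1}/n\Big\},\qquad n_0\in\mathbb N,$$

are therefore open, and they are dense in $\mathcal U_*$ by the previous estimate. Every $f$ in their intersection satisfies the inequality in (b). Since $\mathcal F$ is separable, countably many neighborhoods $\mathcal U_*$ cover it. This proves (b). □
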